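# Beating Greedy Selection with Dimension-Free Samples: A Dichotomy for $k$-Center Clustering in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized greedy selection gives a 2-approximation for $k$-center clustering on all but an $\epsilon$ fraction of the data. Its sample size depends on neither the number of points nor the dimension. We ask which norms allow a ratio below 2 on the same terms.

Fix a ratio $\alpha\in(1,2)$ and let $\epsilon\le 1/16$. For every sign-invariant norm on vectors and every unitarily invariant norm on square matrices, we prove that the sample complexity is $(k/\epsilon)D^{\Theta(1)}$ up to logarithmic factors. Here $D$ measures the dimension of the largest cube-like section of the unit ball, and the bounds on the exponent depend only on $\alpha$. So with dimension-free samples, a family of such norms admits either every ratio above 1 or no ratio below 2. The nuclear norm is of the first kind, although an optimal solution of the sample can fail there.

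For arbitrary norms we prove the same law with projections in place of sections, in the worst case over norms within a factor 6 of the given one. The running times are independent of the number of points. They are exponential in $k$ unless a logarithmic factor more centers is allowed.

## 1 INTRODUCTION

Greedy selection is the standard method for *$k$-center clustering*, in which a data set has to be covered by $k$ balls of the smallest common radius. Repeatedly selecting the farthest point gives a 2-approximation [Gonzalez, 1985]. Chen et al. [2022] showed that it suffices to select the farthest point of a small random sample, if an $\epsilon$ fraction of the data may stay uncovered. Their algorithm works in every metric space and draws $\tilde O(k^2/\epsilon)$ samples, where $\tilde O$ hides logarithmic factors. This number does not grow with the dimension, which matters when data items are large and expensive to obtain.

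The factor 2 comes from the triangle inequality. In a normed space the centers need not be data points, so one can hope for more. In Euclidean space, small coresets indeed give every ratio above 1. However, histograms are usually compared in $\ell_1$, grouped features in mixed norms, and covariance matrices or quantum states in the nuclear norm. The Euclidean coreset argument does not extend to these norms. This leads to the following question.

*In which normed spaces can a sample of dimension-free size beat the factor 2 of greedy selection, and by how much?*

### 1.1 RELATED WORK

**Sampling for $k$-center clustering.** Alon et al. [2003] gave a dimension-free tester with ratio 2 in general metrics. They also gave an exact Euclidean tester with $\tilde O(kd/\epsilon)$ samples in dimension $d$; see also Huang et al. [2018]. Ding [2020] obtained dimension-free sample sizes for Euclidean enclosing balls and related problems with outliers. His work builds on the coresets of Bădoiu et al. [2002].

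**Coresets in other norms.** For general norms, enclosing balls have no dimension-free coresets [Brandenberg and König, 2013]. Even in $\ell_1$, both strong and weak coresets for one center must grow with the dimension [Carmel et al., 2025]. These bounds concern subsets that stand in for the input. They do not restrict an algorithm that computes its centers from the sample in some other way.

**Learning theory.** Minimizing a convex loss on a sample can overfit in high dimensions [Shalev-Shwartz et al., 2010, Feldman, 2016]. The usual remedies are regularization and mirror descent, which rely on uniform convexity [Srebro et al., 2011]. We use bagging [Breiman, 1996], whose stability was established by Soloff et al. [2024]. Our passage from one center to $k$ centers uses sample compression [Littlestone and Warmuth, 1986] and the minimax argument of Moran and Yehudayoff [2016].

### 1.2 OUR CONTRIBUTIONS

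Let $m_X(k,\alpha,\epsilon)$ be the number of samples needed for ratio $\alpha$ in the normed space $X$. We describe it by two parameters, defined in Section 2. The parameter $D$ is large when the unit ball has a high-dimensional *section* close to a cube. The parameter $L$ is large when it has such a *projection*. Below, $\alpha\in(1,2)$ is fixed, $\epsilon\le1/16$, and the exponents depend only on $\alpha$.

**(i)** For every sign-invariant vector norm and every unitarily invariant norm on square matrices,
$$\Omega\Big(\frac k\epsilon D^{\Omega(1)}\Big)\le m_X(k,\alpha,\epsilon)\le\tilde O\Big(\frac k\epsilon D^{O(1)}\Big).$$
Thus, if a family of these norms admits ratio $1.99$ with dimension-free samples, it also admits ratio $1.01$. This happens exactly when $D$ is bounded. In the language of Banach spaces, the family has finite cotype [Maurey and Pisier, 1976].

**(ii)** For every norm, $\tilde O(kL^{O(1)}/\epsilon)$ samples suffice. Conversely, every norm is within a factor 6 of one that needs $\Omega(kL/\epsilon)$ samples.

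**(iii)** The symmetry assumption in (i) cannot be removed. Every number in $[1,2]$ is the limiting dimension-free ratio of some family of norms within a factor 6 of $\ell_1$. For an individual norm without symmetry, our bounds leave a gap between $D$ and $L$. The example shows that no parameter insensitive to constant distortion can close this gap.

**Comparison with randomized greedy selection.** Our lower bounds hold for all sampling algorithms. So the ratio of Chen et al. [2022] is optimal for dimension-free sampling whenever $D$ is unbounded. In the positive cases we improve the ratio to $1+\gamma$ for any fixed $\gamma>0$, with $\tilde O(k/\epsilon)$ samples. The cost is a running time exponential in $k$. A greedy variant has polynomial dependence on $k$, but uses a logarithmic factor more centers.

**Comparison with uniform sampling.** The usual approach solves the problem optimally on the sample. In the nuclear norm this can fail for every dimension-free sample size (Remark 2). We instead average optimal solutions over all subsamples. The analysis needs no uniformly convex regularizer. For the norms in (i), we first confine the solutions to a matrix analogue of the bounding box of the sample.

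## 2 PRELIMINARIES

Throughout, $X$ is a finite-dimensional real normed space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We write $\mathbb B(c,r)$ for a closed ball and $x_+=\max\{x,0\}$. The letter $\sigma$ denotes a vector of signs, which is uniformly random inside expectations.

The input is a finitely supported distribution $\mu$ on $X$, such as the uniform distribution on $n$ data points. Let $r_{\mathrm{opt}}$ be the least radius with which $k$ balls cover its support. The centers may be any points of $X$.

**Definition 1 (sample complexity).** *The number $m_X(k,\alpha,\epsilon)$ is the least $m$ for which some algorithm does the following for every $\mu$. From $m$ independent samples it returns $c_1,\dots,c_k$ such that, with probability at least $2/3$, the balls $\mathbb B(c_j,\alpha r_{\mathrm{opt}})$ cover mass at least $1-\epsilon$.*

**Definition 2 (cube dimensions).** *Let $\theta\in(0,1)$.*

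- *$D_\theta$ is the largest $t$ for which there are $z_1,\dots,z_t\in X$ with $\|z_i\|>\theta$ and $\|\sum_i\sigma_iz_i\|\le1$ for all $\sigma$.*
- *$L_\theta$ is the largest $t$ for which there are functionals $f_1,\dots,f_t$ with $\|f_i\|_*\le 1$ and $\|\sum_i a_if_i\|_*\ge\theta\sum_i|a_i|$ for all $a\in\mathbb R^t$.*

*We set $D=D_{1/2}+1$ and $L=L_{1/2}+1$.*

Both $D_\theta$ and $L_\theta$ are finite, at least 1, and nonincreasing in $\theta$. A bound on all signed sums passes to subfamilies by averaging. Hence, if all signed sums of $z_1,\dots,z_t$ have norm at most 1, then
$$\frac1t\sum_{i}\|z_i\|\le\theta+\frac{D_\theta}t.\tag{1}$$

The choice $\theta=1/2$ matters only up to a power, by the blocking argument of James [1964].

**Claim 1.** *$D_{\theta\theta'}+1\le(D_\theta+1)(D_{\theta'}+1)$, and the same holds for $L$.*

*Proof.* Suppose a family witnessing $D_{\theta\theta'}$ contains $D_{\theta'}+1$ disjoint blocks of size $D_\theta+1$. Each block has a signed sum of norm above $\theta'$, since otherwise dividing the block by $\theta'$ contradicts the definition of $D_\theta$. These sums contradict the definition of $D_{\theta'}$.

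For $L$, take $L_{\theta'}+1$ blocks of size $L_\theta+1$. Each block has a combination with $\sum|a_i|=1$ and norm below $\theta$. Dividing these by $\theta$ and combining them once more gives a combination of the original family with $\sum|a_i|=1$ and norm below $\theta\theta'$. $\square$

**Definition 3 (invariant norm).** *Let $\mathcal A$ be the algebra of real (or complex) block-diagonal square matrices with fixed block sizes. A norm on $X=\mathcal A$ is invariant if $\|UzV\|=\|z\|$ for all orthogonal (or unitary) $U,V\in\mathcal A$.*

**Remark 1.** *Real blocks of size one give all sign-invariant norms on $\mathbb R^d$, including the $\ell_p$, mixed, Orlicz and top-$j$ norms. A single block gives all unitarily invariant norms, including the nuclear, Schatten and Ky Fan norms.*

**Organization.** Section 3 reduces $k$-center clustering to predicting one center. Sections 4 and 5 solve that problem for arbitrary and for invariant norms. Section 6 proves the lower bounds and the dichotomy.

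## 3 $k$-CENTER CLUSTERING

The reduction needs only an on-average guarantee for a single cluster.

**Definition 4 (rule).** *Let $\gamma\in(0,1)$. An $(s,\gamma)$-rule assigns a point $h(x_1,\dots,x_s;r)\in\mathbb B(x_1,r)$ to every $s$-tuple and every $r\ge0$. Whenever $\mu$ is supported in a ball of radius $r$ and $x,x_1,\dots,x_s$ are independent samples, it must satisfy*
$$\mathbb E\,\big(\|x-h(x_1,\dots,x_s;r)\|-r\big)_+\le\gamma r.$$

---

**Algorithm 1** SAMPLED $k$-CENTER CLUSTERING

**Input:** An $(s,\gamma)$-rule $h$, an integer $k$, and $\epsilon,\eta\in(0,1)$.

1. Draw $Q=(x_1,\dots,x_m)$, where $m=\lceil C\frac{ks}{\gamma\epsilon}\ln^2\frac{2ks}{\gamma\epsilon\eta}\rceil$ and $C$ is a large absolute constant. Let $J=\lceil 6\ln(2m)/\gamma\rceil$.
2. Form all candidates consisting of
   - a radius $r=\frac{1+i\gamma}2\|x_a-x_b\|$, where $0\le i\le\lceil1/\gamma\rceil$ and $a,b\le m$;
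   - $k$ centers, each an average of $J$ points $h(T;r)$ with $T\in Q^s$.
3. Among the candidates whose balls of radius $(1+2\gamma)r$ cover $Q$, return one with the smallest $r$.

---

**Theorem 1.** *Algorithm 1 returns $k$ balls of radius at most $(1+5\gamma)r_{\mathrm{opt}}$. With probability at least $1-\eta$, they cover mass at least $1-\epsilon$.*

**Lemma 1.** *Let $A$ be a nonempty set of at most $m$ points in a ball of radius $r$. Some average of $J$ points $h(T;r)$, with $T\in A^s$, is within $(1+2\gamma)r$ of every point of $A$.*

*Proof.* **(of Theorem 1)** Let $r_Q\le r_{\mathrm{opt}}$ be the optimal radius for $Q$. In an optimal partition of $Q$, some cluster has enclosing radius exactly $r_Q$. Its diameter lies in $[r_Q,2r_Q]$, so some candidate radius $r$ lies in $[r_Q,(1+\gamma)r_Q]$. Lemma 1, applied to each cluster, gives a covering candidate with this $r$. The radius bound follows from $(1+\gamma)(1+2\gamma)\le1+5\gamma$.

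A candidate is described by $i$ and $u=kJs+2$ sample indices, so there are at most $3m^u/\gamma$ descriptions. Fix one, and condition on the samples it names. If its balls miss mass more than $\epsilon$, they cover all other samples with probability at most $e^{-\epsilon(m-u)}$. The failure probability is therefore at most $3m^ue^{-\epsilon(m-u)}/\gamma$. Since $u=O(ks\ln(2m)/\gamma)$, this is at most $\eta$ for large $C$. $\square$

*Proof.* **(of Lemma 1)** The case $r=0$ is trivial. Otherwise put
$$e(T,x)=\frac{(\|x-h(T;r)\|-r)_+}{2r}\in[0,1].$$
For every distribution of $x$ on $A$, Definition 4 gives a tuple $T\in A^s$ with $\mathbb E_x\,e(T,x)\le\gamma/2$. By the minimax theorem, one distribution of $T$ has $\mathbb E_T\,e(T,x)\le\gamma/2$ for all $x\in A$.

Draw $J$ tuples from this distribution. For a fixed $x$, the Chernoff bound shows that the mean of $e(T,x)$ exceeds $\gamma$ with probability at most $\exp(-J\gamma/6)\le1/(2m)$. So some $J$ tuples work for all $x\in A$, and convexity of the norm finishes the proof. $\square$

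**Time complexity.** Each of our rules solves at most $2^s$ convex programs in $X$. So Algorithm 1 uses $\exp(\tilde O(ks/\gamma))$ convex programs and norm evaluations, regardless of $n$. Greedy selection removes the exponential dependence on $k$.

**Corollary 1.** *The guarantees of Theorem 1 can be attained with $\lceil2k\ln(2m)\rceil$ centers, using $m^{O(s)}$ evaluations of $h$ and of the norm.*

*Proof.* For each candidate radius $r$, repeatedly select the point $h(T;r)$ whose ball of radius $(1+2\gamma)r$ contains the most uncovered samples. Return the smallest $r$ for which $\lceil2k\ln(2m)\rceil$ steps cover $Q$.

If $r\ge r_Q$, some cluster holds a $1/k$ fraction of the uncovered samples. By Definition 4 and Markov's inequality, one available ball covers half of those. So that many steps suffice. The output is described by at most $kJ$ tuples, so the same union bound applies. $\square$

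## 4 ARBITRARY NORMS

Let $W\subset X$ be a nonempty compact convex set. Let $\ell(w;x)$ be a loss that is convex and 1-Lipschitz in $w$. We will use $\ell(w;x)=(\|x-w\|-r)_+$.

---

**Algorithm 2** BAGGING

**Input:** $W$, $\ell$, and samples $x_1,\dots,x_{t-1}$.

1. For each $S\subseteq\{1,\dots,t-1\}$, find a minimizer $w_S$ of $\sum_{i\in S}\ell(w;x_i)$ over $W$. Break ties by least Euclidean norm.
2. Return $\bar w=2^{-(t-1)}\sum_Sw_S$.

---

**Theorem 2.** *There is an absolute constant $c_1>0$ such that every normed space has an $(s,\gamma)$-rule with $s=O(L_{c_1\gamma}/\gamma^2)$.*

The error of Algorithm 2 is controlled by
$$\rho_t(W)=\sup_{F:\{\pm1\}^t\to W}\ \frac1t\sum_{i=1}^t\big\|\mathbb E\,\sigma_iF(\sigma)\big\|.$$
For a function $F$ of the signs, write $F_i^\pm=\mathbb E[F\mid\sigma_i=\pm1]$. Then $F_i^+-F_i^-=2\,\mathbb E\,\sigma_iF$.

**Lemma 2.** *If $x,x_1,\dots,x_{t-1}$ are independent samples from $\mu$, then*
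$$\mathbb E\,\ell(\bar w;x)\le\min_{w\in W}\mathbb E\,\ell(w;x)+2\rho_t(W).$$

*Proof.* Fix $x_1,\dots,x_t$ and $w\in W$. Let $F(\sigma)$ be the minimizer for the set $\{i:\sigma_i=1\}$. Then $F_i^-$ is the output of Algorithm 2 when $x_i$ is left out. By convexity and then by optimality,
$$\sum_i\ell(F_i^+;x_i)\le2\,\mathbb E\sum_{i:\sigma_i=1}\ell(F(\sigma);x_i)\le2\,\mathbb E\sum_{i:\sigma_i=1}\ell(w;x_i)=\sum_i\ell(w;x_i).$$
Replacing each $F_i^+$ by $F_i^-$ increases the left side by at most $2t\rho_t(W)$. Now take the expectation over the samples. Each term $\ell(F_i^-;x_i)$ has expectation $\mathbb E\,\ell(\bar w;x)$. $\square$

We also use the following form of Elton's theorem.

**Claim 2** [Mendelson and Vershynin, 2003]. *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $f_1,\dots,f_t$ lie in the unit ball of a real normed space, with $\mathbb E\|\sum_i\sigma_if_i\|\ge\delta t$. Then some set $I$ of size at least $c_0\delta^2t$ satisfies $\|\sum_{i\in I}a_if_i\|\ge c_0\delta\sum_{i\in I}|a_i|$ for all real $a_i$.*

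*Proof.* **(of Theorem 2)** Take $W=\mathbb B(x_1,r)$, and run Algorithm 2 on $t-1$ further samples. The center of a ball of radius $r$ containing the support lies in $W$ and has zero loss. So it suffices to prove $\rho_t(W)\le\gamma r/2$.

Given $F$, choose $f_i$ with $\|f_i\|_*\le1$ and $f_i(\mathbb E\sigma_iF)=\|\mathbb E\sigma_iF\|$. Then
$$\sum_i\|\mathbb E\sigma_iF\|=\mathbb E\Big(\sum_i\sigma_if_i\Big)(F-x_1)\le r\,\mathbb E\Big\|\sum_i\sigma_if_i\Big\|_*.$$
By Claim 2, this is below $\gamma rt/2$ once $t>4L_{c_0\gamma/2}/(c_0\gamma^2)$. $\square$

## 5 INVARIANT NORMS

Theorem 2 is not dimension-free for $\ell_1$ or the nuclear norm, because $L$ grows with the dimension there. For invariant norms we can replace $L$ by $D$. We first show why the direct approach is unsafe.

**Remark 2.** *Consider $2^q\times2^q$ matrices, with the nuclear norm divided by $2^q$. Let $Z_i$ and $Y_i$ act on the $i$-th factor of $(\mathbb R^2)^{\otimes q}$ as $\mathrm{diag}(1,-1)$ and as the coordinate swap. Give mass $1/4$ to each of $\pm I$ and mass $1/(2q)$ to each $Z_i$. Then $r_{\mathrm{opt}}=1$ for $k=1$.*

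*Take a sample of size at most $q/2$ that contains $\pm I$. Let $c$ be the product of the $Y_i$ over the unsampled indices $i$. For every sampled $x$, the matrix $xc$ is symmetric, orthogonal and traceless, so $\|x-c\|=\|I-xc\|=1$. Thus $c$ is an optimal center of the sample. But every unsampled $Z_i$ satisfies $(Z_i-c)^2=2I$, so at least a quarter of the mass is at distance $\sqrt2$ from $c$.*

### 5.1 OUR RULE

Write $|z|=(z^*z)^{1/2}$, and let $\preceq$ be the positive semidefinite order. Let $\mathcal C$ be the set of contractions in $\mathcal A$, that is, the matrices with $\|v\|_{\mathrm{op}}\le1$. Given $\gamma$, set
$$\delta=\frac\gamma{13},\quad q=\Big\lceil\frac{3D_{\delta/3}}\delta\Big\rceil,\quad t=\Big\lceil\frac{81q^2}{\delta^2}\Big\rceil,\quad K=\frac{2t}{\delta^2},\quad t'=\lceil K^2t\rceil.\tag{2}$$

---

**Algorithm 3** BAGGING IN A BOX

**Input:** $t+t'-1$ samples and a radius $r$. If $r=0$, return the first sample.

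1. Translate and scale so that the first sample is $0$ and $r=1$.
2. From the next samples $y_1,\dots,y_{t-1}$, compute $a=\frac1{2t}\sum_i|y_i^*|$ and $b=\frac1{2t}\sum_i|y_i|$. Let
$$W=\mathbb B(0,1)\cap\{K\,a^{1/2}v\,b^{1/2}:v\in\mathcal C\}.$$
3. Run Algorithm 2 on $W$ and the last $t'-1$ samples, with $\ell(w;x)=(\|x-w\|-1)_+$. Undo step 1 and return the result.

---

For diagonal matrices, the second set in step 2 is an axis-parallel box.

**Theorem 3.** *For every invariant norm, Algorithm 3 is an $(s,\gamma)$-rule with $s=O(D_{\gamma/39}^{6}/\gamma^{16})$.*

After step 1, the support lies in a ball $\mathbb B(c,1)$ with $\|c\|\le1$. All its points have norm at most 2. Under this normalization, we show that $W$ contains a good center and that bagging is stable on $W$.

**Lemma 3.** *The expectation of $\min_{w\in W}\mathbb E_x\,\ell(w;x)$ over $y_1,\dots,y_{t-1}$ is at most $7\delta$.*

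**Lemma 4.** *For all $y_1,\dots,y_{t-1}$ in the support, $\rho_{t'}(W)\le3\delta$.*

*Proof.* **(of Theorem 3)** Apply Lemma 2 conditionally on $W$. By Lemmas 3 and 4, the expected loss is at most $7\delta+6\delta=\gamma$. The output lies in $\mathbb B(0,1)$, as Definition 4 requires. Finally, $t=O(D_{\delta/3}^2/\delta^4)$ and $t'=O(t^3/\delta^4)$. $\square$

### 5.2 MATRIX INEQUALITIES

Every $z\in\mathcal A$ has a polar decomposition
$$z=U|z|=|z^*|U=|z^*|^{1/2}U|z|^{1/2}\tag{3}$$
with $U\in\mathcal A$ unitary. Hence $z$, $z^*$, $|z|$ and $|z^*|$ have the same norm. Negative powers below denote pseudo-inverses.

**Claim 3.** *Let $v,v'\in\mathcal C$, and let $a,b,z\in\mathcal A$ with $a,b\succeq0$.*

1. *$\|vzv'\|\le\|z\|$.*
2. *If $zz^*\preceq b$, then $z=b^{1/2}u$ for some $u\in\mathcal C$. If $a\preceq b$, then $\|a\|\le\|b\|$.*
3. *$\|a^{1/2}vb^{1/2}\|\le\sqrt{\|a\|\,\|b\|}$.*

*Proof.* (1) By the singular value decomposition, a contraction is a convex combination of unitaries of $\mathcal A$.

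(2) Take $u=b^{-1/2}z$. For $z=a^{1/2}$ this gives $a=u^*bu$, and part 1 applies.

(3) Write $z=a^{1/2}vb^{1/2}=U|z|$ and $y=v^*a^{1/2}U$, so that $y^*b^{1/2}=|z|$. Expanding $(y-b^{1/2})^*(y-b^{1/2})\succeq0$ gives $2|z|\preceq U^*aU+b$. So $2\|z\|\le\|a\|+\|b\|$. Replace $(a,b)$ by $(\lambda a,b/\lambda)$ and optimize over $\lambda>0$. $\square$

The next lemma replaces coordinatewise truncation. Its contraction is the one that Datta and Renner [2009] use to smooth quantum states. The bound on $\Delta^2$ in the proof is a case of an inequality of Ando [1988].

**Lemma 5.** *For $a,b\succeq0$ in $\mathcal A$, there is $G\in\mathcal C$ such that $GaG^*\preceq b$, and $\|y-Gy\|\le\sqrt{\|a\|\,\|y\|}$ whenever $|y^*|\preceq b$.*

*Proof.* Let $e=a+b$ and $G=b^{1/2}e^{-1/2}$. Since $a,b\preceq e$, we have $G^*G\preceq I$, $GaG^*\preceq b$ and $Ge^{1/2}=b^{1/2}$. The square root is operator monotone, so $\Delta=e^{1/2}-b^{1/2}\succeq0$.

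By (3) and Claim 3(2), $y=e^{1/2}v|y|^{1/2}$ for some $v\in\mathcal C$. Therefore $y-Gy=\Delta v|y|^{1/2}$, which has norm at most $\sqrt{\|\Delta^2\|\,\|y\|}$.

It remains to show $\|\Delta^2\|\le\|a\|$. Let $\Delta=\sum_j\lambda_j\Pi_j$ be the spectral decomposition. From $a=\Delta^2+\Delta b^{1/2}+b^{1/2}\Delta$ we get
$$\sum_j\Pi_ja\Pi_j=\Delta^2+2\sum_j\lambda_j\Pi_jb^{1/2}\Pi_j\succeq\Delta^2.$$
The left side is the average of $UaU$ over the unitaries $U=\sum_j\pm\Pi_j$, so its norm is at most $\|a\|$. $\square$

The parameter $D$ enters only through the following lemma. It is a quantitative relative of the factorization theorem of Pisier [1986], and we prove it directly.

**Lemma 6.** *Let $\delta$ and $t$ be as in (2). Let $T:\mathcal A\to X$ be linear, with $\|Tv\|\le1$ on $\mathcal C$. If a random $v\in\mathcal C$ satisfies $\mathbb E\,v^*v\preceq I/t$ and $\mathbb E\,vv^*\preceq I/t$, then $\mathbb E\|Tv\|\le\delta$.*

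*Proof.* Take independent copies $v_1,\dots,v_q$ of $v$. We first damp them so that all their signed sums are contractions. Let $g_1=g'_1=I$ and
$$g_{i+1}=g_i(I-|v_i^*|)^{1/2},\qquad g'_{i+1}=(I-|v_i|)^{1/2}g'_i.$$
By telescoping, $\sum_ig_i|v_i^*|g_i^*\preceq I$ and $\sum_i(g'_i)^*|v_i|g'_i\preceq I$. For Euclidean unit vectors $\xi,\zeta$, equation (3) and the Cauchy–Schwarz inequality give
$$\sum_i|\langle g_iv_ig'_i\xi,\zeta\rangle|\le\sum_i\big\||v_i|^{1/2}g'_i\xi\big\|_2\,\big\||v_i^*|^{1/2}g_i^*\zeta\big\|_2\le1.$$
So every sum $\sum_i\sigma_ig_iv_ig'_i$ lies in $\mathcal C$. By (1) with $\theta=\delta/3$,
$$\frac1q\sum_i\|T(g_iv_ig'_i)\|\le\frac{2\delta}3.\tag{4}$$

Next we show that the damping has little effect in expectation. Put $M=I-(I-|v^*|)^{1/2}$ and $N=I-(I-|v|)^{1/2}$, and define
$$\Phi(z)=\mathbb E\,(I-M)z(I-N).$$
The map $\Phi$ does not increase the operator norm. Since $0\le1-\sqrt{1-x}\le x$ on $[0,1]$, we have $\mathbb EM^2\preceq I/t$ and $\mathbb EN^2\preceq I/t$.

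For fixed $z\in\mathcal C$, Cauchy–Schwarz bounds the operator norm of each of $\mathbb EMz$, $\mathbb EzN$ and $\mathbb EMzN$ by $1/\sqrt t$. Hence $\|\Phi(z)-z\|_{\mathrm{op}}\le3/\sqrt t$. For $i\le q$ it follows that
$$\|\Phi^{i-1}(z)-z\|_{\mathrm{op}}\le3q/\sqrt t\le\delta/3.$$

By independence, $\mathbb E[g_iv_ig'_i\mid v_i]=\Phi^{i-1}(v_i)$. Jensen's inequality now gives $\mathbb E\|Tv_i\|\le\mathbb E\|T(g_iv_ig'_i)\|+\delta/3$. Average over $i$ and use (4). $\square$

We verify the hypothesis of Lemma 6 with Bessel's inequality. Suppose $\|V(\sigma)\|_{\mathrm{op}}\le R$ for all $\sigma$, and let $v_i=\mathbb E\sigma_iV$. Applying Bessel's inequality to $V\xi$ and to $V^*\xi$ gives
$$\sum_iv_i^*v_i\preceq R^2I,\qquad\sum_iv_iv_i^*\preceq R^2I.\tag{5}$$

### 5.3 ANALYSIS OF THE BOX

*Proof.* **(of Lemma 3)** Let $S$ be a finite multiset of support points. Apply Lemma 5 to the pair $(\delta^2|c^*|,\sum_{y\in S}|y^*|)$ to obtain $G_S$. Apply it to $(\delta^2|c|,\sum_{y\in S}|y|)$, and let $H_S$ be the adjoint of the resulting contraction. Then
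$$\delta^2G_S|c^*|G_S^*\preceq\sum_{y\in S}|y^*|,\qquad\delta^2H_S^*|c|H_S\preceq\sum_{y\in S}|y|,\tag{6}$$
and for every $y\in S$,
$$\|y-G_Sy\|\le\sqrt2\,\delta,\qquad\|y-yH_S\|\le\sqrt2\,\delta.\tag{7}$$
These matrices depend on the unknown center $c$ and are used only in the analysis.

Let $S,S'$ be subsamples of $y_1,\dots,y_{t-1}$. By (6) and Claim 3(2), there are $u,u'\in\mathcal C$ with
$$G_S|c^*|^{1/2}=\sqrt K\,a^{1/2}u,\qquad|c|^{1/2}H_{S'}=\sqrt K\,u'b^{1/2}.$$
Together with (3) and $\|c\|\le1$, this shows $G_ScH_{S'}\in W$. Let $\bar G$ and $\bar H$ be the averages of $G_S$ and $H_S$ over all $2^{t-1}$ subsamples. By convexity, $\bar Gc\bar H\in W$.

To bound the loss of this point, add a sample $y_t$. Regard $G$ and $H$ as functions of $\sigma\in\{\pm1\}^t$, through $S=\{y_i:\sigma_i=1\}$. Then $G_i^-$ and $H_i^-$ equal $\bar G$ and $\bar H$ computed without $y_i$. By symmetry, the expected loss of $\bar Gc\bar H$ equals the expectation of
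$$\frac1t\sum_i\ell(G_i^-cH_i^-;y_i).\tag{8}$$

By convexity, (7) holds for $y_i$ with the contractions $G_i^+$ and $H_i^+$. Therefore
$$\|y_i-G_i^+cH_i^+\|\le\|G_i^+(y_i-c)H_i^+\|+\|y_i-G_i^+y_i\|+\|G_i^+(y_i-y_iH_i^+)\|\le1+3\delta.$$
Moreover,
$$\|G_i^+cH_i^+-G_i^-cH_i^-\|\le2\|(\mathbb E\sigma_iG)c\|+2\|c(\mathbb E\sigma_iH)\|.$$
Take $i$ uniformly at random. By (5) with $R=1$, Lemma 6 applies to $\mathbb E\sigma_iG$ with $Tv=vc$, and to $\mathbb E\sigma_iH$ with $Tv=cv$. So the right side has average at most $4\delta$, and (8) is at most $7\delta$. $\square$

The box can have radius as large as $K$. The next proof replaces it by a box of constant radius that contains all the coefficients $\mathbb E\sigma_iF$. This step keeps the sample size polynomial in $D$.

*Proof.* **(of Lemma 4)** We have $\|a\|,\|b\|\le1$. Given $F:\{\pm1\}^{t'}\to W$, define
$$\hat a=a+\mathbb E|F^*|+I/\|I\|,\qquad\hat b=b+\mathbb E|F|+I/\|I\|.$$
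Both matrices are positive definite and have norm at most 3. Put $V=\hat a^{-1/2}F\hat b^{-1/2}$ and $v_i=\mathbb E\sigma_iV$. Since $a\preceq\hat a$ and $b\preceq\hat b$, the definition of $W$ gives $\|V\|_{\mathrm{op}}\le K$.

Each $v_i$ is a contraction. Indeed, for Euclidean unit vectors $\xi,\zeta$, equation (3) gives
$$|\langle v_i\xi,\zeta\rangle|\le\mathbb E\,\big\||F|^{1/2}\hat b^{-1/2}\xi\big\|_2\,\big\||F^*|^{1/2}\hat a^{-1/2}\zeta\big\|_2\le1.$$
The last step uses Cauchy–Schwarz together with $\mathbb E|F|\preceq\hat b$ and $\mathbb E|F^*|\preceq\hat a$.

By (5) and $K^2/t'\le1/t$, a uniformly random $v_i$ satisfies the hypothesis of Lemma 6. The map $Tv=\hat a^{1/2}v\hat b^{1/2}/3$ is admissible by Claim 3(3). Since $\mathbb E\sigma_iF=3Tv_i$, the average of $\|\mathbb E\sigma_iF\|$ is at most $3\delta$. $\square$

## 6 LOWER BOUNDS AND THE DICHOTOMY

### 6.1 LOWER BOUNDS

**Theorem 4.** *Let $\alpha\in(1,2)$ and $\epsilon\le1/16$, and let $X$ be any normed space.*

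1. *$m_X(k,\alpha,\epsilon)\ge kD_{\alpha/2}/(256\epsilon)$.*
2. *There is a norm $\|\cdot\|'$, depending only on $X$, with $\|z\|/6\le\|z\|'\le\|z\|$ for all $z$, whose space $X'$ satisfies $m_{X'}(k,\alpha,\epsilon)\ge kL_{1/2}/(256\epsilon)$.*

Both parts follow from one lemma. Its proof hides random signs in rare points, as in Ehrenfeucht et al. [1989].

**Lemma 7.** *Let $\epsilon\le 1/16$ and $\|x_1\|,\dots,\|x_t\|>\alpha$. Suppose that for every $\sigma$, the set $\{0,\sigma_1x_1,\dots,\sigma_tx_t\}$ lies in a ball of radius 1. Then $m_X(k,\alpha,\epsilon)\ge kt/(256\epsilon)$.*

*Proof.* **(of Theorem 4)** For part 1, let $z_1,\dots,z_t$ witness $D_{\alpha/2}$. Put $x_i=2z_i$ and $c_\sigma=\sum_j\sigma_jz_j$. Both $c_\sigma$ and $\sigma_ix_i-c_\sigma$ are signed sums of the $z_j$, so Lemma 7 applies.

For part 2, let $f_1,\dots,f_t$ witness $L_{1/2}$, and define
$$\|z\|'=\max\{|f_1(z)|,\dots,|f_t(z)|,\ \|z\|/6\}.$$
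For $y\in[-1,1]^t$, the functional $\sum_ia_if_i\mapsto\sum_ia_iy_i$ has norm at most 2. By the Hahn–Banach theorem, there is $z(y)\in X$ with $\|z(y)\|\le2$ and $f_i(z(y))=y_i$ for all $i$.

Put $x_i=2z(e_i)$, where $e_i$ is the $i$-th coordinate vector, and $c_\sigma=z(\sigma)$. Then $\|x_i\|'=2$, $\|c_\sigma\|'=1$ and $\|\sigma_ix_i-c_\sigma\|'=1$. So Lemma 7 applies in $X'$. $\square$

*Proof.* **(of Lemma 7)** Take $k$ translates of $\{0,\pm x_1,\dots,\pm x_t\}$, so far apart that no ball of radius $\alpha$ meets two of them. They contain $M=kt$ pairs $\pm x_i$. Choose one point of each pair independently and uniformly, and give it mass $8\epsilon/M$. Give each translate of $0$ mass $(1-8\epsilon)/k$. Then $r_{\mathrm{opt}}\le1$, and each translate has mass $1/k$.

Suppose an algorithm draws at most $M/(256\epsilon)$ samples. We may also tell it which pair, if any, each sample comes from. It sees at most $M/32$ pairs in expectation. So with probability at least $5/6$ it sees at most $3M/16$ pairs. Condition on such a sample and on the output, and consider the balls of radius $\alpha$ around the returned centers.

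If more than $\epsilon k$ translates meet no ball, the algorithm fails. Otherwise, at most $\epsilon k\le k/16$ translates meet two or more balls. In every other translate, each pair has an uncovered point, because its two points are more than $2\alpha$ apart.

At least $3M/4$ of these pairs are unseen, and their choices are still independent and uniform. With probability at least $1/2$, at least half of their chosen points are uncovered. These points have total mass at least $3\epsilon$. The overall failure probability is thus at least $5/12>1/3$, and the same bound holds for some fixed instance. $\square$

### 6.2 THE DICHOTOMY

Call $X'$ a *neighbor* of $X$ if its norm satisfies $\|z\|/6\le\|z\|'\le\|z\|$ for all $z$.

**Theorem 5.** *For every $\alpha\in(1,2)$ there are constants $\kappa_1,\kappa_2>0$ such that the following hold for all $k\ge1$ and $\epsilon\le1/16$.*

1. *If the norm of $X$ is invariant, then*
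$$\frac{kD^{\kappa_1}}{512\,\epsilon}\le m_X(k,\alpha,\epsilon)\le\frac{kD^{\kappa_2}}\epsilon\ln^2\frac k\epsilon.$$
2. *For every $X$, with the maximum taken over its neighbors,*
$$\frac{kL}{512\,\epsilon}\le\max_{X'}m_{X'}(k,\alpha,\epsilon)\le\frac{kL^{\kappa_2}}\epsilon\ln^2\frac k\epsilon.$$

*Proof.* Let $\gamma=(\alpha-1)/5$ and $\eta=1/3$. Claim 1 gives $D_\theta\le D^{\lceil\log_2(1/\theta)\rceil}$, and likewise for $L$. A neighbor satisfies $\|f\|_*\le\|f\|'_*\le6\|f\|_*$, so $L_\theta(X')\le L_{\theta/6}(X)$. The upper bounds now follow from Theorem 1 combined with Theorems 3 and 2, respectively. Factors depending only on $\alpha$ are absorbed into the exponent, since $D,L\ge2$.

For the lower bounds, let $j$ be the least integer with $(\alpha/2)^j\le1/2$. Claim 1 gives $D\le(2D_{\alpha/2})^j$, and we also have $L\le2L_{1/2}$. Apply Theorem 4 and take $\kappa_1=1/j$. $\square$

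For a family $\mathcal F$ of normed spaces, let $\alpha^*(\mathcal F)$ be the infimum of all $\alpha>1$ such that $\sup_{X\in\mathcal F}m_X(k,\alpha,\epsilon)<\infty$ for every $k$ and $\epsilon$. The algorithm of Chen et al. [2022, Remark 1 and Corollary 1] shows that $\alpha^*(\mathcal F)\le2$ for every family.

**Corollary 2.**

1. *A family of invariant norms has $\alpha^*=1$ if $D$ is bounded on it, and $\alpha^*=2$ otherwise.*
2. *The family of all neighbors of members of $\mathcal F$ has $\alpha^*=1$ if $L$ is bounded on $\mathcal F$, and $\alpha^*=2$ otherwise.*

**Examples.** For $1\le p<\infty$, the Schatten $p$-norm has cotype $\hat p=\max\{2,p\}$ [Tomczak-Jaegermann, 1974]. That is,
$$\Big(\sum_i\|z_i\|^{\hat p}\Big)^{1/\hat p}\le C_p\,\mathbb E\Big\|\sum_i\sigma_iz_i\Big\|,$$
where $C_p$ does not depend on the matrix size. So $D_\theta\le(C_p/\theta)^{\hat p}$. For fixed $p$, Theorems 1 and 3 give ratio $1+\gamma$ from $\tilde O(k/\epsilon)\cdot\mathrm{poly}(1/\gamma)$ samples. This covers the nuclear norm and, on diagonal matrices, $\ell_p$.

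Next consider the sum of the $j$ largest absolute coordinates in $\mathbb R^d$, or of the $j$ largest singular values of a $d\times d$ matrix. Disjoint blocks of size $j$ give $D>\lfloor d/j\rfloor$. The norm is within a factor $d/j$ of the case $p=1$, which gives $D=O((d/j)^2)$. So ratios below 2 are dimension-free exactly when $d/j$ stays bounded.

**Corollary 3.** *Every number in $[1,2]$ equals $\alpha^*(\mathcal F)$ for some family $\mathcal F$ of neighbors of the spaces $\ell_1^d$.*

*Proof.* Index the coordinates of $\ell_1^{2^t}$ by sign vectors. The functionals $f_i(z)=\sum_\sigma\sigma_iz_\sigma$ show that $L_{1/2}\ge t$. Let $\|\cdot\|'$ be the norm from Theorem 4(2). For $\lambda\in[0,1]$, let $\mathcal F_\lambda$ consist of the norms $(1-\lambda)\|\cdot\|_1+\lambda\|\cdot\|'$ for all $t$. Then $\alpha^*(\mathcal F_0)=1$ and $\alpha^*(\mathcal F_1)=2$.

Each of the norms for $\lambda$ and $\lambda'$ is at most $1+6|\lambda-\lambda'|$ times the other. An approximation ratio changes by at most the square of this factor. So $\alpha^*(\mathcal F_\lambda)$ is continuous in $\lambda$, and it takes every value in $[1,2]$. $\square$

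## 7 CONCLUSION

For invariant norms, cube-like sections of the unit ball are the only obstacle to beating greedy selection with dimension-free samples. When they are absent, every ratio above 1 is attainable. For arbitrary norms taken up to a constant factor, cube-like projections play the same role.

Three problems remain open. The exponents in Theorem 5 are far apart, and we have not optimized the dependence on $\gamma$. Algorithm 2 uses all subsamples, and it would be useful to get its guarantee from polynomially many convex programs. Finally, Corollary 3 shows that determining the exact ratio for norms without symmetry needs a parameter sensitive to small changes of the norm.
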